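# The cycle length needed for the Arnoldi-type PageRank algorithm to converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Arnoldi-type algorithm of Golub and Greif is a restarted Krylov method for computing PageRank. We determine when its convergence can be guaranteed, in exact arithmetic and with uniform teleportation and starting vectors. Let each cycle consist of $d\ge0$ power steps and $m\ge2$ Arnoldi steps, and put $k=m+d-1$. For a fixed damping factor $\alpha$ and large $k$, the smallest Google matrix on which the algorithm fails has order $\alpha^{-4k/3}$, up to a factor polynomial in $k$. Weighted links are allowed in this statement. For restarted GMRES($k$) the corresponding order is $\alpha^{-2k}$. Without power steps, the iterates converge stably to a wrong vector, and for every $m$ and $\alpha$ this also happens on a large tree. Finally, for every admissible choice of its parameters, the Arnoldi-Extrapolation algorithm of Wu and Wei fails to terminate on some unweighted graph once the tolerance is small enough.

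*MSC:* 65F15, 65F10, 65C40

*Keywords:* PageRank; Arnoldi method; Restarting; Stagnation; GMRES

## 1. Introduction

The PageRank vector [1] is the stationary distribution of a Markov chain on the pages of the Web. The power method always finds it, but may be slow when the damping factor is near 1. Golub and Greif [2] therefore adapted Jia's refined Arnoldi method [3] to this problem. Their *Arnoldi-type algorithm* minimizes the Euclidean residual over a small Krylov subspace and then restarts. Hybrids of Arnoldi and power steps followed, among them the Power-Arnoldi algorithm [4] and the Arnoldi-Extrapolation algorithm of Wu and Wei [5]. The latter uses subspaces of dimension three, together with an extrapolation related to that of [6].

Storage forces these methods to use short cycles, so one wants to know how short a cycle may be. The estimates in [5, Section 3.3] concern a single cycle and assume a diagonalizable matrix, and the nondiagonalizable case is left there as an open problem. We know of no published result that decides whether the restarted iteration converges for every Google matrix.

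Failures of Krylov methods on general matrices are well documented. GMRES [7] can stagnate [8,9], and Embree [10] studied how the stagnation of restarted GMRES depends on the initial residual. Embree also showed that a restart with exact shifts can annihilate the wanted eigenvector [11]; see [12] for a generalization. The dynamics of restarts for Hermitian matrices are studied in [13]. Stagnation and annihilation both appear below. The known examples do not settle the PageRank case, however, because here the starting vector is prescribed and every search subspace contains a power iterate with a guaranteed error reduction.

Let $S$ be a column stochastic matrix of order $n$, let $e=[1,\dots,1]^T$ and $v=e/n$. The Google matrix with damping factor $\alpha$ is

$$A=\alpha S+\delta ve^T,\qquad \delta=1-\alpha,\qquad 0<\alpha<1 .$$

The PageRank vector $\pi$ satisfies $A\pi=\pi$ and $e^T\pi=1$. We call the graph *unweighted* if the nonzero entries within each column of $S$ are equal.

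Our main result, Corollary 1, says that for fixed $\alpha$ the cycle length needed to guarantee convergence on at most $n$ pages is

$$\frac{\frac34\log n+O(\log\log n)}{\log(1/\alpha)} .$$

The threshold is the same however the cycle is divided between power steps and at least two Arnoldi steps. For restarted GMRES the constant is $\frac12$. The two methods use the same kind of subspace and differ only in how they normalize the iterate. In the worst case, the Euclidean normalization thus requires cycles that are longer by one half.

The paper is organized as follows. Section 2 recalls the algorithm and gives a sufficient cycle length, with no assumption on the Jordan structure. Section 3 shows that this length is sharp, gives a counterexample on a tree, and treats GMRES. Section 4 deals with the Arnoldi-Extrapolation algorithm, and Section 5 concludes.

Arithmetic is exact throughout. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a polynomial or power series, $\|\cdot\|_1$ is the sum of the moduli of its coefficients.

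## 2. The Arnoldi-type algorithm and a sufficient cycle length

Put

$$B=I-A,\qquad G=(I-\alpha S)^{-1},\qquad W=A/\alpha,\qquad \rho(x)=\|Bx\|/\|x\| .$$

**Algorithm 1** (*The Arnoldi-type algorithm with $d$ power steps per cycle*).

1. Choose $m\ge2$ and $d\ge0$, and set $x^{(0)}=v$.
2. For $j=0,1,\dots$, let $x^{(j+1)}$ minimize $\rho$ over the nonzero vectors of
$$\mathcal K_m(A,A^dx^{(j)})=\operatorname{span}\{A^dx^{(j)},\dots,A^kx^{(j)}\},\qquad k=m+d-1 .$$

The case $d=0$ is the algorithm of [2]. We say that Algorithm 1 *converges* if all its iterates are defined and $\sin\angle(x^{(j)},\pi)\to0$. Otherwise it *fails*.

The hyperplane $e^Tx=0$ is invariant under $A$ and contains the range of $B$, and $A=\alpha S$ on it. Hence, for every vector $x$ and polynomial $q$,

$$x=(e^Tx)\pi+GBx,\qquad Bq(W)x=q(S)Bx,\qquad e^Tq(W)x=q(1/\alpha)\,e^Tx. \tag{2.1}$$

We also have $\pi=\delta Gv$ and $Bv=\alpha(I-S)v$. If $x$ minimizes $\rho$ over a subspace $\mathcal K$, then

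$$\langle Bx,By\rangle=\rho(x)^2\langle x,y\rangle\qquad(y\in\mathcal K). \tag{2.2}$$

**Theorem 1.** *If $8n^{3/4}\alpha^k\le1-\alpha$, then Algorithm 1 converges for every Google matrix of order $n$ with damping factor $\alpha$, and $\sin\angle(x^{(j)},\pi)\le2\cdot4^{-j}$.*

**Proof.** The nonnegative matrix $G$ has column sums $1/\delta$ and row sums $n\pi_i/\delta$. Therefore

$$\|G\|\le K:=\sqrt{n\|\pi\|}\,/\delta .$$

Since $\|\pi\|\ge n^{-1/2}$, we have $\|A^kv\|\ge\|\pi\|-2\alpha^k\ge\|\pi\|/2$. Also $\|BA^kv\|\le2\alpha^k$. Thus

$$K\rho(x^{(1)})\le\frac{4\alpha^k\sqrt n}{\delta\|\pi\|^{1/2}}\le\frac{4\alpha^kn^{3/4}}{\delta}\le\frac12 .$$

Now let $\|x\|=1$ and $K\rho(x)\le\frac12$. We have $x-A^kx=\sum_{j<k}\alpha^jS^jBx$, and $\sum_{j<k}\alpha^jS^j$ lies entrywise between $0$ and $G$. So $\|A^kx\|\ge\frac12$, and

$$\rho(A^kx)\le2\alpha^k\sqrt n\,\rho(x)\le\rho(x)/4 .$$

Every cycle after the first therefore divides $\rho$ by at least four. Finally, (2.1) gives $\sin\angle(x,\pi)\le K\rho(x)$. $\square$

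## 3. Failure of the Arnoldi-type algorithm

The exponent $\frac34$ cannot be lowered.

**Theorem 2.** *Let $0<\alpha_0<1$. There are constants $C,k_0$, depending only on $\alpha_0$, with the following property. For all $m\ge2$ and $d\ge0$ with $k\ge k_0$, there are an unweighted graph with $n\le k^C\alpha_0^{-4k/3}$ pages and a damping factor $\alpha\in[\alpha_0(1-2/k),\alpha_0]$ such that:*

*(a) $e^Tx^{(1)}=0$, so that Algorithm 1 fails.*

*(b) If $d=0$, the suitably scaled iterates converge to a vector $x^\infty$ with*
$$|\cos\angle(x^\infty,\pi)|\le1/k,\qquad 0<\rho(x^\infty)\le k^Cn^{-1/4}.$$
*This remains true for all sufficiently close Google matrices and starting vectors.*

A Google matrix with damping factor $\alpha\le\alpha_0$ is also one with damping factor $\alpha_0$: replace $S$ by $(\alpha/\alpha_0)S+(1-\alpha/\alpha_0)ve^T$. Theorems 1 and 2 therefore give the main result.

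**Corollary 1.** *Fix $\alpha$. Let $n_*$ be the least order of a Google matrix with damping factor $\alpha$, possibly weighted, on which Algorithm 1 fails. For all $m\ge2$ and $d\ge0$ with $k\ge k_0(\alpha)$,*

$$\Big(\frac{1-\alpha}8\Big)^{4/3}\alpha^{-4k/3}<n_*\le k^{C(\alpha)}\alpha^{-4k/3}.$$

We first prove a stagnation lemma and apply it to a simple graph. Theorem 2 is proved in Sections 3.3 and 3.4.

### 3.1. A stagnation lemma

A residual spread over many pages has a small Euclidean norm. If multiplication by $S$ concentrates it on a few pages, then every useful step looks harmful. The next lemma shows that the steps then become summable. By a *correction* we mean a real polynomial $s$ with $\deg s\le k$ and $s(0)=0$.

**Lemma 1.** *Let $d=0$, $Q\ge1$ and $0<\varepsilon\le1/(400Q^3)$. Suppose that*

$$\|x\|=1,\quad \|x\|_1\le Q,\quad \rho(x)\le\varepsilon,\quad 2|e^Tx|\exp(20Q\varepsilon\alpha^{-k})\le Q\alpha^{2k},$$

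*and that*

$$\|s(S)Bx\|\ge\|s\|_1/Q\quad\text{for every correction }s. \tag{3.1}$$

*Then the iterates of Algorithm 1 started from $x$, suitably scaled, converge to a vector $x^\infty$ with $\|x^\infty-x\|_1\le60Q^2\varepsilon$ and $0<\rho(x^\infty)\le\varepsilon$.*

**Proof.** Let $\mathcal U$ be the set of $y$ with

$$\|y-x\|_1\le1/(4Q),\qquad 2|e^Ty|\le Q\alpha^{2k},\qquad \rho(y)\le\varepsilon.$$

For $y\in\mathcal U$ and $t=e^Ty$ we have $W^ay=\alpha^{-a}t\pi+S^a(y-t\pi)$. Hence, for $\deg q\le2k$ and every correction $s$,

$$\|y\|\le\tfrac54,\qquad\|q(W)y\|_1\le3Q\|q\|_1,\qquad\|s(S)By\|\ge\frac{\|s\|_1}{2Q}. \tag{3.2}$$

Write the successor of $y\in\mathcal U$ as $y'=(q_0+s(W))y$, with $s$ a correction. Since $\rho(y')\le\varepsilon$,

$$\frac{\|s\|_1}{2Q}-\tfrac54\varepsilon|q_0|\le\|By'\|\le\varepsilon\big(\tfrac54|q_0|+3Q\|s\|_1\big).$$

So $\|s\|_1\le10Q\varepsilon|q_0|$, and we may scale so that $q_0=1$.

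Suppose that $y'\in\mathcal U$ too. Write its successor as $y'+z$, where $z=s'(W)y'$ and $s'$ is a correction. By (2.2), the functional

$$\psi(u)=\langle By',Bu\rangle-\rho(y')^2\langle y',u\rangle$$

vanishes at $s'(W)y$. It satisfies $|\psi(u)|\le3\varepsilon\|u\|_1$. Therefore

$$|\psi(z)|=|\psi(s'(W)s(W)y)|\le9Q\varepsilon\|s\|_1\|s'\|_1 .$$

On the other hand, $\rho(y'+z)\le\rho(y')$ and (3.2) give

$$-2\psi(z)\ge\|Bz\|^2-\varepsilon^2\|z\|^2\ge\frac{\|s'\|_1^2}{8Q^2}.$$

Thus $\|s'\|_1\le144Q^3\varepsilon\|s\|_1\le\frac12\|s\|_1$.

As long as the iterates stay in $\mathcal U$, the norms of the corrections sum to at most $20Q\varepsilon$. The total displacement in the 1-norm is then at most $60Q^2\varepsilon<1/(4Q)$, and $|e^Ty|$ grows by a factor of at most $\exp(20Q\varepsilon\alpha^{-k})$. By induction the iterates never leave $\mathcal U$, and they converge. The last inequality of (3.2) shows that $Bx^\infty\ne0$. $\square$

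### 3.2. Layered graphs and a simple counterexample

Divide the pages into layers $0,\dots,L$ of sizes $n_j$, and let $u_j$ be the uniform probability vector on layer $j$. These vectors are orthogonal, with $\|u_j\|=n_j^{-1/2}$. We call the graph *layered* if $Su_j=u_{j+1}$ for $j<L$ and $Su_L=u_L$. All iterates then have the form $y=\sum y_ju_j$, and we call $y_j$ the *mass* of $y$ on layer $j$.

For an absolutely summable series $F=\sum F_jw^j$, put $[F]=\sum F_ju_{\min(j,L)}$. Then $S[F]=[wF]$ and $\|[F]\|_1\le\|F\|_1$. With $V=\sum n_jw^j/n$ we have $v=[V]$, and

$$Bp(W)v=\alpha[(1-w)pV]. \tag{3.3}$$

Let $\mathcal T(m,N)$ be the layered graph with $L=m$, $n_0=n_1=N$ and $n_2=\dots=n_m=1$, in which layer 0 is joined to layer 1 by a perfect matching. Every page has one outlink. The graph is a tree whose root links to itself.

**Theorem 3.** *Let $m\ge2$, $d=0$ and $0<\alpha<1$. For all sufficiently large $N$, the iterates of Algorithm 1 on $\mathcal T(m,N)$, scaled to have sum one, converge to a vector $x^\infty\neq\pi$. Moreover,*

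$$\lim_{N\to\infty}\|x^\infty-\pi\|_1=\frac{1+\alpha}{|1-(-\alpha)^{-m}|}.$$

For $m=3$ and $\alpha=0.85$, this error is about $0.70$.

**Proof.** Put $r_*=u_0-u_1$, so that $\|r_*\|=\sqrt{2/N}$ and $S^mr_*=0$. For $\deg q\le k$, let $p=q/V \bmod w^m$ and $x_q=p(W)v/\alpha$. These vectors fill $\mathcal K_m(A,v)$, and $Bx_q=q(S)r_*$ by (3.3).

Write $q=q_0+s$. The masses of $q(S)r_*$ on the single pages are $q_j-q_{j-1}$ for $2\le j\le m$, where $q_m=0$. Hence

$$\|q(S)r_*\|\ge\|s\|_1/k^2 . \tag{3.4}$$

Consider $q=1$, for which $x_1=t\pi+Gr_*$ with $t=e^Tx_1$. As $N\to\infty$, we have $V\to(1+w)/2$ and $p\to2\sum_{j<m}(-w)^j$. Therefore

$$t\to t_\infty=\frac{2(1-(-\alpha)^{-m})}{1+\alpha}\ne0. \tag{3.5}$$

The total mass on the single pages tends to $\alpha(1+\alpha)/2$ for $\pi$, and equals $-\alpha$ for $Gr_*$. For $x_1$ it therefore tends to $-\alpha(-\alpha)^{-m}\neq0$. So $\|x_1\|$ is bounded below, and $\rho(x_1)=O(N^{-1/2})$.

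Since $\|x_q\|_1=O(\|q\|_1)$, inequality (3.4) shows that a minimizer has $\|s\|_1=O(N^{-1/2})\|q\|_1$. After scaling, $\|x^{(1)}-x_1\|_1=O(N^{-1/2})$.

By (3.4) again, Lemma 1 applies to $x^{(1)}/\|x^{(1)}\|$, with $Q$ independent of $N$ and $\varepsilon=O(N^{-1/2})$. The limit with sum one is thus $\pi+Gr_*/t+O(N^{-1/2})$ in the 1-norm. It remains to note that $\|Gr_*\|_1=2$. $\square$

### 3.3. The extremal graph and the first cycle

We now prove Theorem 2(a). Put $b=\alpha_0(1-1/k)$ and $h=\lceil c_1\log k\rceil$, and let

$$\theta=b^{h/2},\qquad M=b^{-\lceil2k/3\rceil/2},\qquad N=M^4/\theta^2,$$
$$i_0=\lceil2k/3\rceil+h,\qquad i=\max(i_0,d+1).$$

Then $Nb^{i_0}=M^2$ and $b^{-k}\le M^3\le b^{-k-1}$. For large $k$ we have $i\le k$.

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if the modulus or norm of $X$ is at most $k^cY$ for large $k$. The exponent $c$ may depend on $\alpha_0$, but not on $c_1$. Only finitely many such exponents occur, and we choose $c_1$ so large that every quantity $\tilde O(\theta)$ below is $o(1/k)$. Note that $1/\theta$ grows polynomially in $k$, whereas $M$ grows exponentially.

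Take $L=3k$ and

$$n_j=\lceil\max(Nb^j,M^2)\rceil\quad(0\le j\le i),\qquad n_j=1\quad(i<j\le L).$$

Each page links to all pages of the next layer, and the last page links to itself. We call layers $0,\dots,i$ the *funnel* and the others the *chain*.

Setting $n_j=0$ for $j>L$, we have $\sum_{j\ge0}|n_j-Nb^j|\lesssim M^2$. Hence $N\le n\lesssim N$, which gives the size claimed in Theorem 2. It also follows that

$$\Big\|V-\frac{1-b}{1-bw}\Big\|_1\lesssim\frac{M^2}N=\theta N^{-1/2}. \tag{3.6}$$

The damping factor ranges over the interval

$$J=\{\alpha:\ |1-b/\alpha|\le\eta\},\qquad \eta=M^2b^i\le\theta^2 .$$

This interval lies in $[\alpha_0(1-2/k),\alpha_0]$. On it, $\alpha^j$ and $b^j$ agree within a constant factor for $j\le L$.

*Step 1: the resolvent is nearly of rank one.* Define

$$\varphi(y)=\sum_{j\le i}\alpha^{i-j}y_j,\qquad g=\Big[\frac{\alpha w^{i+1}}{1-\alpha w}\Big].$$

The vector $g$ is supported on the chain, and $\alpha\le\|g\|\le1/\delta$. On the span of the $u_j$,

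$$Gy=\varphi(y)g+G'y,\qquad\|G'y\|\lesssim\|y\|,\qquad|\varphi(y)|\lesssim M\|y\|, \tag{3.7}$$

where $G'$ maps the funnel to itself and the chain to itself. Indeed, in the orthonormal basis $\sqrt{n_j}\,u_j$, the nonzero funnel entries of $G'$ are $\alpha^{l-j}(n_j/n_l)^{1/2}$ for $l\ge j$. They are bounded because $n_j/n_l\le2b^{j-l}$. The chain entries are at most $1/\delta$. The bound on $\varphi$ follows from $n_j\le2M^2b^{j-i}$.

The last inequality also gives $\varphi(v)\lesssim M^2/N$. Since $\pi=\delta Gv$, we obtain

$$\|\pi\|\lesssim N^{-1/2},\qquad\|\pi|_{\rm chain}\|\lesssim\theta N^{-1/2}. \tag{3.8}$$

*Step 2: the first search subspace.* The elements of $\mathcal K=\mathcal K_m(A,A^dv)$ are

$$x=\frac{p(W)v}{\alpha(1-b)},\qquad p=(1-bw)f+\tau w^k,$$

with $f\in\operatorname{span}\{w^d,\dots,w^{k-1}\}$ and $\tau\in\mathbb R$. Put $r=Bx$ and $t=e^Tx$, and define the model residual

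$$\hat r=\Big[\frac{(1-w)p}{1-bw}\Big]=[(1-w)f]+\tau(u_k-\gamma),\qquad \gamma=\Big[\frac{(1-b)w^{k+1}}{1-bw}\Big].$$

The masses $\hat r_0,\dots,\hat r_k$ determine $p$, through multiplication by $(1-bw)/(1-w)$ modulo $w^{k+1}$. Thus $\|p\|_1\lesssim\|\hat r\|_1\lesssim\sqrt N\|\hat r\|$. By (3.3) and (3.6),

$$\|r-\hat r\|\lesssim\theta\|\hat r\|. \tag{3.9}$$

In particular, $\dim\mathcal K=m$ and $B$ is injective on $\mathcal K$. Layer $k+1$ is a single page and $\hat r_{k+1}=-(1-b)\tau$, so $|\tau|\lesssim\|r\|$.

To estimate $t$, we use

$$\alpha(1-b)t=(1-b/\alpha)f(1/\alpha)+\tau\alpha^{-k}$$

and

$$(1-1/\alpha)f(1/\alpha)=\sum_{j\le k}\hat r_j\alpha^{-j}-\tau\alpha^{-k}=\alpha^{-i}\varphi(\hat r)+\tilde O(M^3\|r\|).$$

Together with (3.7), (3.9) and $\eta b^{-i}=M^2$, these give

$$t=-\frac{(1-b/\alpha)\alpha^{-i}}{(1-b)\delta}\,\varphi(r)+\tilde O\big(M^3|\tau|+\theta M^3\|r\|\big). \tag{3.10}$$

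Hence $|t|\lesssim M^3\|r\|$, and $\|t\pi\|\lesssim\theta M\|r\|$ by (3.8). Now (2.1) and (3.7) yield

$$x=\varphi(r)g+\tilde O(\theta M\|r\|)\qquad(x\in\mathcal K). \tag{3.11}$$

*Step 3: the minimizer.* Minimizing $\rho$ on $\mathcal K$ amounts to finding the top right singular vector of the map $r\mapsto x$ on $B\mathcal K$.

The choice $f=w^{i-1}$, $\tau=0$ gives $\|\hat r\|\le2/M$ and $\varphi(\hat r)=-\delta$. So $\varphi$ has norm $\gtrsim M$ on $B\mathcal K$. By (3.11), the largest singular value is $\gtrsim M$ and the second is $\lesssim\theta M$. The minimizer is therefore unique up to scaling.

Normalize it by $\|r\|=1$ and $\varphi(r)>0$. It then depends continuously on $\alpha\in J$, and

$$\varphi(r)\gtrsim M,\qquad 1/M\lesssim\rho(x)\lesssim1/M. \tag{3.12}$$

Apply (2.2) to the vector $y\in\mathcal K$ whose model residual is $u_i-\gamma$. Its parameters are $f=(w^i-w^k)/(1-w)$ and $\tau=1$. Since $\varphi(u_i-\gamma)=1$, estimates (3.9) and (3.11) give $\|y\|\lesssim\theta M$. Therefore

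$$|\langle r,By\rangle|\le\rho(x)\|y\|\lesssim\theta .$$

On the other hand, with $\tau$ now the parameter of the minimizer,

$$\langle r,By\rangle=\hat r_i/n_i+\tau\|\gamma\|^2+\tilde O(\theta),\qquad |\hat r_i|/n_i\le\|\hat r\|/M.$$

As $\|\gamma\|\ge1-b$, we conclude that $|\tau|\lesssim\theta$.

*Step 4: a change of sign.* For the minimizer, the error term in (3.10) is thus $\tilde O(\theta M^3)$. At the two endpoints of $J$, the main term has opposite signs and modulus $\gtrsim M^3$. Hence $t=0$ for some $\alpha$ in the interior of $J$.

For this $\alpha$, every later vector lies in the invariant hyperplane $e^Tx=0$, which does not contain $\pi$. This proves Theorem 2(a). $\square$

### 3.4. The later cycles

We prove Theorem 2(b) by checking the hypotheses of Lemma 1. Let $d=0$, so that $i=i_0$, $\eta=\theta^2$, and $n_j=\lceil Nb^j\rceil$ on the funnel. Fix the damping factor just found. Let $x$ be the first iterate, now scaled so that $\|x\|=1$, and put $r=Bx$ and $\rho=\|r\|$.

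Since $e^Tx=0$, we have $x=Gr$. By (3.7) and (3.12),

$$\|x|_{\rm funnel}\|\lesssim1/M,\qquad|\langle x,g\rangle|\ge\alpha/2. \tag{3.13}$$

*Step 1: the masses of the residual.* We use the more accurate expansion

$$V=\frac Nn\,\frac{1-(bw)^{i+1}}{1-bw}+\tilde O(1/N)$$

in the 1-norm. For $0\le j<i$, put $f_j=w^j(1+(bw)^{i+1})$ if $j<k-i-1$, and $f_j=w^j$ otherwise. The vector

$$y^{[j]}=\frac n{\alpha N}(I-bW)f_j(W)v$$

belongs to $\mathcal K$. By (2.1), (3.3) and $b^{2i}\le1/N$,

$$|e^Ty^{[j]}|\lesssim\theta^2b^{-j},\qquad
\|By^{[j]}-(u_j-u_{j+1})\|_1\lesssim
\begin{cases}1/N,&j<k-i-1,\\ M^2/N,&j\ge k-i-1.\end{cases}$$

Let $\Delta_j=r_j/n_j-\rho^2\langle x,Gu_j\rangle$. Insert $y^{[j]}=(e^Ty^{[j]})\pi+GBy^{[j]}$ into (2.2). Using (3.8) and (3.12), we find

$$|\Delta_j-\Delta_{j+1}|\lesssim\frac{\theta}{Nb^j}+\frac MN\mathbf 1_{\{j\ge k-i-1\}}.$$

Summation gives

$$n_j|\Delta_j-\Delta_0|\lesssim\theta+Mb^j\mathbf 1_{\{j\ge k-i\}}\qquad(0\le j\le i).$$

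By (3.7) and (3.13),

$$n_j\rho^2\langle x,Gu_j\rangle=n_j\rho^2\alpha^{i-j}\langle x,g\rangle+\tilde O(\sqrt N/M^3)=c+\tilde O(\theta),$$

where $c=\rho^2M^2\langle x,g\rangle$ satisfies $1\lesssim|c|\lesssim1$. Consequently,

$$r_j=c+n_j\Delta_0+\tilde O\big(\theta+Mb^j\mathbf 1_{\{j\ge k-i\}}\big)\qquad(0\le j\le i). \tag{3.14}$$

The masses of $r$ sum to zero, those on the chain have modulus at most $\rho$, and $Mb^{k-i}\lesssim\theta^{-2}$. Summing (3.14) therefore gives $N|\Delta_0|\lesssim\theta^{-2}$. Since $Mb^{3i/4}$ is exponentially small, we arrive at

$$\|r\|_1\lesssim\theta^{-2},\qquad|r_j-c|\lesssim\theta\quad(3i/4\le j\le i). \tag{3.15}$$

*Step 2: condition (3.1).* Let $s=\sum_{a=1}^ks_aw^a$, and put $r_j=0$ for $j<0$. For $1\le l\le k$, the mass of $s(S)r$ on layer $i+l$ is

$$\sum_{a=l}^ks_ar_{i+l-a}+O(\rho\|s\|_1).$$

These sums form a triangular Toeplitz system with symbol $R(z)=\sum_{l=0}^ir_{i-l}z^l$. By (3.15),

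$$(1-z)R(z)/c=1+D_1(z)+D_2(z),$$

where $\|D_1\|_1\le\frac12$, $\|D_2\|_1\lesssim\theta^{-2}$, and every term of $D_2$ has degree greater than $i/4\ge k/6$. Modulo $z^k$ we thus have

$$\frac1R=\frac{1-z}c\sum_{a=0}^5\frac{(-D_2)^a}{(1+D_1)^{a+1}},$$

whose 1-norm is $\lesssim\theta^{-10}$. The layers $i+1,\dots,i+k$ are single pages and $\rho$ is exponentially small. It follows that $\|s(S)r\|\gtrsim\theta^{10}\|s\|_1$.

*Step 3: conclusion.* We also have $\|x\|_1\le\|r\|_1/\delta\lesssim\theta^{-2}$ and $e^Tx=0$. All inequalities required by Lemma 1 therefore hold with room to spare, with $Q$ polynomial in $k$ and $\varepsilon=2\rho$. The limit $x^\infty$ is exponentially close to $x$.

By (3.8), (3.13) and $\|\pi\|\ge n^{-1/2}$, we have $|\cos\angle(x,\pi)|\lesssim\theta$. Moreover, $\rho\lesssim1/M\lesssim\theta^{-1/2}n^{-1/4}$. These are the two estimates claimed.

The first search subspace has full dimension and its minimizer is unique up to scaling. The first iterate thus depends continuously on the matrix and the starting vector, and the hypotheses of Lemma 1 survive small perturbations of both. $\square$

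### 3.5. Comparison with restarted GMRES

Apply GMRES($k$) to $(I-\alpha S)x=\delta v$, starting from $v$. A cycle started at $x$ minimizes $\|By\|$ over the $y\in\mathcal K_{k+1}(A,x)$ with $e^Ty=1$. This is Algorithm 1 with $d=0$, except that the denominator $\|y\|$ is replaced by $|e^Ty|$.

**Theorem 4.** *GMRES($k$) converges for every Google matrix with $n<\alpha^{-2k}$. There are constants $C,k_0$, depending only on $\alpha$, such that for $k\ge k_0$ and $N\ge k^C\alpha^{-2k}$ its residuals on $\mathcal T(k+1,N)$ converge to a nonzero vector.*

**Proof.** The first statement follows from $\|A^kBx\|\le\alpha^k\sqrt n\|Bx\|$.

For the second, use the notation of Theorem 3 and put $\Lambda=\alpha^{-k}$. Here $\lesssim$ hides powers of $k$ that do not depend on $C$. Modulo $w^m$, the series $1/V$ differs from $2\sum_{j<m}(-w)^j$ by $\tilde O(1/N)$. So $|e^Tx_q|\lesssim\Lambda\|q\|_1$, and $|e^Tx_1|\gtrsim\Lambda$ by (3.5).

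Comparing with $q=1$ and using (3.4), we see that the first cycle selects a polynomial $q=1+s$ with $\|s\|_1\lesssim N^{-1/2}$. Its residual is a nonzero multiple of $r^{(1)}=q(S)r_*$, and $\varepsilon:=\|r^{(1)}\|\lesssim N^{-1/2}$. Put $Q=4k^2$, and take $C$ so large that $\|r^{(1)}-r_*\|_1\le1/Q$ and $\varepsilon\Lambda Q^3\le10^{-3}$.

We show inductively that the later residuals are the same multiple of

$$r^{(j)}\Big/\prod_{l<j}(1+s_l(1/\alpha)),\qquad r^{(j+1)}=(I+s_j(S))r^{(j)},$$

with corrections satisfying $\|s_j\|_1\le16Q\varepsilon2^{-j}$. These bounds for $l<j$, together with (3.4) and the monotonicity of GMRES, imply

$$\|r^{(j)}\|_1\le4,\qquad\|r^{(j)}\|\le2\varepsilon,\qquad\|s(S)r^{(j)}\|\ge\|s\|_1/Q$$

for every correction $s$. A minimizing polynomial $q_0+s_j$ then satisfies

$$\|s_j\|_1/Q-2\varepsilon|q_0|\le2\varepsilon(|q_0|+\Lambda\|s_j\|_1).$$

So we may take $q_0=1$, and $\|s_j\|_1\le8Q\varepsilon$.

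By optimality, the functional

$$\psi(q)=\langle r^{(j+1)},q(S)r^{(j)}\rangle-\|r^{(j+1)}\|^2\frac{q(1/\alpha)}{1+s_j(1/\alpha)}$$

vanishes for $\deg q\le k$. The next cycle does not increase the residual, so

$$\|s_{j+1}(S)r^{(j+1)}\|^2-\|r^{(j+1)}\|^2s_{j+1}(1/\alpha)^2\le-2\psi(s_{j+1}s_j).$$

The left side is at least $\|s_{j+1}\|_1^2/(2Q^2)$. The right side is at most $16(\varepsilon+\varepsilon^2\Lambda^2)\|s_j\|_1\|s_{j+1}\|_1$. Hence $\|s_{j+1}\|_1\le\frac12\|s_j\|_1$, which completes the induction. Both $r^{(j)}$ and the product converge to nonzero limits. $\square$

## 4. The Arnoldi-Extrapolation algorithm

For $d>0$, Theorem 2 rests on an exact cancellation. We now show that the hybrid method of [5] can fail without one, because each Arnoldi cycle undoes the power steps before it.

Put $\operatorname{res}(x)=\|Bx\|_1/\|x\|_1$. Algorithm 4 of [5] alternates power phases with Arnoldi cycles of length $m=3$. A power phase ends once the ratio of consecutive residuals has exceeded $\beta$ on *maxit* occasions. Extrapolation is attempted every $\ell$ products, but only when the residual is below $10^{-2}$. The threshold *tolnorm* takes effect only after an extrapolation. We call the parameters *admissible* if

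$$0<\beta<\alpha,\qquad \mathit{maxit}\ge1,\qquad \ell\ge1,\qquad \mathit{tolnorm}\le1.$$

**Theorem 5.** *For every $0<\alpha<1$ and all admissible parameters, there are an unweighted graph and $\mathit{tol}_0>0$ with the following property. Started from $v$ with any tolerance below $\mathit{tol}_0$, the Arnoldi-Extrapolation algorithm never terminates. Every residual that it tests after the initial power phase exceeds 1.*

**Proof.** Put $d=\mathit{maxit}+1\ge2$, and consider two conditions.

(i) $0<\operatorname{res}(v)<\beta$, and $\operatorname{res}(A^jv)>\beta\operatorname{res}(A^{j-1}v)$ for $1\le j<d$.

(ii) $\operatorname{res}(A^jx)>1$ for $0\le j<d$, and $\operatorname{res}(A^jx)>\beta\operatorname{res}(A^{j-1}x)$ for $1\le j<d$.

Suppose that (i) holds, that every Arnoldi output $x$ satisfies (ii), and that $\mathit{tol}<\min_{j<d}\operatorname{res}(A^jv)$. By lines (2)–(31) of [5, Algorithm 4], the algorithm then never extrapolates and never stops. It performs exactly the cycles of Algorithm 1 with $m=3$ and this $d$. We first arrange these conditions in a limiting model, and then approximate the model by graphs.

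*Step 1: a chain with four states.* Fix $\lambda_1\in(-\alpha,-\beta)$, and put $\lambda_{2,3}=\epsilon(\cos\omega\pm\sqrt{-1}\sin\omega)$ with $\sin\omega>0$. Let $p_*$ be the polynomial of degree at most two that interpolates $z^{-d}$ at these three points. By Lagrange's formula,

$$\epsilon^{d+1}p_*(1)\to\frac{1-\lambda_1}{\lambda_1}\,\frac{\sin d\omega}{\sin\omega}\qquad(\epsilon\to0).$$

The limit takes both signs, since $d\ge2$. For every small $\epsilon$ we can therefore choose $\omega$ so that

$$p_*(1)=0. \tag{4.1}$$

In $\mathbb R^4$, let $f=[1,1,-1,-1]^T$. Let $R_\omega$ vanish on $\operatorname{span}\{e,f\}$ and rotate the orthogonal plane through $\omega$. For small $\epsilon$, the matrix

$$S_0=\tfrac14ee^T+\frac{\lambda_1}{4\alpha}ff^T+\frac\epsilon\alpha R_\omega$$

is positive and doubly stochastic. Call a zero-sum vector $y$ *cyclic* if $y,S_0y,S_0^2y$ are independent. Such vectors are dense among the zero-sum vectors.

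Choose a small cyclic $y$ whose direction is close to $f$, and put

$$v_0=e/4+\alpha^{-1}(I-S_0)^{-1}(I-\alpha S_0)y,$$
$$A_0=\alpha S_0+\delta v_0e^T,\qquad B_0=I-A_0,$$

with the inverse taken on zero-sum vectors. Then $v_0$ is a positive probability vector. The matrix $A_0$ is invertible, and its stationary vector is $\pi_0=v_0-y$.

Since $A_0f=\lambda_1f$, $|\lambda_1|>\beta$ and $1-\lambda_1>1$, condition (i) holds for $A_0$ and $v_0$. For the same reasons, (ii) holds for $x=y$.

*Step 2: a degenerate inner product.* The vector $A_0^{-1}B_0y$ has sum zero, so its annihilator has a basis of vectors close to $e$. Hence there is a positive $3\times4$ matrix $H$ whose kernel is spanned by $A_0^{-1}B_0y$.

The limiting model is the map

$$(x,o)\mapsto(A_0x,\alpha Hx)\quad\text{on }\mathbb R^4\times\mathbb R^3,$$

started at $(v_0,0)$. Its "Euclidean norm" is $\|o\|$ and its "1-norm" is $\|x\|_1$.

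After one power step, all vectors have the form $(x,\alpha HA_0^{-1}x)$, and we identify them with $x$. The denominator of $\rho$ then vanishes exactly on $\operatorname{span}\{B_0y\}$, and the numerator exactly on $\operatorname{span}\{\pi_0,y\}$. These subspaces meet only at zero. So the sum of the squared numerator and the squared denominator is positive definite. Using this sum as the denominator of $\rho^2$ does not change the minimizers.

Start a cycle from $(t\pi_0+y',o)$, with $y'$ cyclic. There is exactly one polynomial $p$ of degree at most two with $p(A_0)A_0^dy'=y$. The unique minimizing line is spanned by

$$p(1)\,t\,\pi_0+y. \tag{4.2}$$

The smallest eigenvalue of the associated definite pencil is thus simple. Hence the cycle map $F$, acting on lines, is continuous near such points. It is jointly continuous in the point, the $7\times7$ matrix and the Gram matrix.

Let $Y$ be the line through $(y,\alpha HA_0^{-1}y)$. When $y'=y$ we have $p=p_*$. By (4.1) and (4.2), $F$ maps both the starting vector and $Y$ to $Y$. For the same reason, $F\circ F$ is identically $Y$ near $Y$.

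Choose an open neighbourhood $\mathcal O$ of $Y$ on whose closure (ii) holds and $y'$ is cyclic. Choose a compact neighbourhood $\mathcal V$ of $Y$ with $\mathcal V\cup F(\mathcal V)\subset\mathcal O$. For all data close enough to the limiting model, (i) holds, (ii) holds on $\mathcal O$, and

$$F(v)\in\mathcal V,\qquad F(\mathcal V)\subset\mathcal O,\qquad F(F(\mathcal V))\subset\mathcal V .$$

Every Arnoldi output then lies in $\mathcal O$.

*Step 3: realization by an unweighted graph.* Replace $S_0,H,v_0$ by close rational approximations, keeping $S_0$ column stochastic and $v_0$ a probability vector. Let $\mu>0$ be small and rational.

Use four large classes of pages and three small ones. From large class $j$, the surfer moves to small class $l$ with probability $\mu H_{lj}$. Otherwise the surfer follows column $j$ of $S_0$. Each page of a small class links to all pages of large class 1.

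Let $c_1,\dots,c_4$ be positive integers proportional to the entries of $v_0$. Write the transition probabilities out of large class $j$ as $a_{lj}/D$, where each integer $a_{lj}$ is divisible by $c_1c_2c_3c_4$. Give each small class $D$ pages and large class $j$ exactly $Nc_j$ pages, where $N$ is a multiple of $D$.

Give each page of large class $j$ exactly $a_{lj}$ links into class $l$, assigning the targets cyclically. By the divisibility conditions, all pages of class $l$ receive equally many of these links. So the vectors that are constant on classes form an invariant subspace, and it contains $v$.

Write the class masses of such a vector as $(x,\mu o)$. Its 1-norm is $\|x\|_1+\mu\|o\|_1$. Its squared Euclidean norm, multiplied by $D/\mu^2$, is

$$\|o\|^2+\frac D{\mu^2N}\sum_{j=1}^4\frac{x_j^2}{c_j}.$$

Take the approximations close and $\mu$ small, and then take $N$ large. In the coordinates $(x,o)$, the Google matrix, the starting vector and both norms are then as close as we wish to those of the limiting model. $\square$

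**Remark 1.** Theorem 5 does not contradict the analysis in [5], which estimates one Arnoldi cycle after an extrapolation with exact eigenvalues. In our example the residual never becomes small enough for extrapolation to begin.

**Remark 2.** An elementary safeguard prevents these failures. After each Arnoldi cycle, compare the new vector with the last power iterate in the search subspace, and keep the one with the smaller value of $\|Bx\|_1/|e^Tx|$. In Algorithm 1 this quantity then falls by a factor of at least $\alpha^{-k}$ per cycle.

## 5. Conclusion and future work

The Arnoldi-type algorithm does not inherit the unconditional convergence of the power method. For a fixed damping factor, the cycle length that guarantees convergence on up to $n$ pages is asymptotic to $\frac34\log n/\log(1/\alpha)$, against $\frac12\log n/\log(1/\alpha)$ for restarted GMRES. Power steps count as much as Arnoldi steps towards this length, so the guarantee needs no extra storage. No fixed admissible choice of parameters makes the Arnoldi-Extrapolation algorithm converge on all graphs.

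These are worst-case results, and several questions remain. The graphs of Theorem 2 need a finely tuned damping factor, and we have proved their failure stable only for $d=0$. Theorem 5 gives no bound on the size of the graph. It would be of interest to find the threshold for unweighted graphs at a prescribed damping factor, and for undirected graphs. We also do not know whether the stagnation of Lemma 1 occurs in random models of the Web with heavy-tailed in-degrees.
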